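# Minimax Rates for the Dirichlet Simplex Nest with an Unknown Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax rate for estimating the vertices of a Dirichlet Simplex Nest when the observation kernel is known only to preserve means and to have covariance at most $\epsilon$ times the identity. Yurochkin, Guha, Sun and Nguyen (2019) bounded the error by $O(\epsilon^{1/6})+O_{\mathbb P}(n^{-1/2})$, for a known symmetric Dirichlet distribution and under further regularity conditions. We remove these assumptions and give upper and lower bounds that match in the sample size $n$, the noise level $\epsilon$ and the ambient dimension $D$. If the largest Dirichlet parameter is $a<2$, the rate is
$$\epsilon+\sqrt{D\epsilon/n}+(\epsilon^{2-a}/n)^{1/(4-a)}+n^{-1/a}.$$
For $a>2$ the last two terms are replaced by $n^{-1/2}$. Not knowing $\epsilon$ costs at most a logarithmic factor, which in general cannot be avoided.

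## 1. Introduction

Admixture models describe an observation as a noisy version of a convex combination of a few unknown profiles. These may be topics, ancestral populations or spectra, and fitting the model amounts to locating the vertices of a latent simplex. The Dirichlet Simplex Nest (DSN) of Yurochkin et al. (2019) treats such applications together. It draws the weights from a Dirichlet distribution and allows any observation kernel that preserves means.

The main guarantee of that paper, its Theorem 2, concerns a clustering algorithm called VLAD. If the conditional covariance of an observation is at most $\epsilon\,\mathrm{Id}$, the vertex error is $O(\epsilon^{1/6})+O_{\mathbb P}(n^{-1/2})$. The theorem assumes a known symmetric Dirichlet parameter, a tail condition, and a uniformly positive Hessian for the $K$-means objective. No lower bound is given.

We find the best accuracy attainable under the covariance bound alone. The Dirichlet parameter may be asymmetric and unknown. Both terms of the earlier bound improve. The error that persists as $n\to\infty$ has order exactly $\epsilon$, and the sampling error can be much smaller than $n^{-1/2}$. For uniform weights in fixed dimension, the result is as follows.

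| Noise level | $\epsilon\le n^{-2}$ | $n^{-2}\le\epsilon\le n^{-1/2}$ | $n^{-1/2}\le\epsilon\le1$ |
|---|---|---|---|
| Minimax error | $1/n$ | $(\epsilon/n)^{1/3}$ | $\epsilon$ |

The middle regime arises because a mean-preserving kernel can disguise a displacement $\delta$ of a facet throughout a layer of thickness $\epsilon/\delta$. Our lower bound constructs such a kernel. Our estimator, which differs from VLAD, locates each facet by an estimating equation smoothed at that scale.

Section 2 specifies the model and reviews related work. Section 3 develops the geometry and the algorithm. Section 4 states the error bounds, and Section 5 discusses their scope. The theorems are proved in Appendix A.

## 2. Dirichlet Simplex Nest with an Unknown Kernel

Let $K\ge2$, $d=K-1\le D$ and $B=(\beta_1,\dots,\beta_K)\in\mathbb R^{D\times K}$. Independently for $i=1,\dots,n$, draw
$$\theta_i\sim\mathrm{Dir}_K(\alpha),\qquad \mu_i=B\theta_i,\qquad x_i\mid\mu_i\sim F(\cdot\mid\mu_i).$$
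Only the $x_i$ are observed. Write $\xi=x-\mu$. For $\epsilon\in[0,1]$, let $\mathcal F_\epsilon$ be the class of all kernels satisfying
$$\mathbb E[\xi\mid\theta]=0,\qquad \mathbb E[\xi\xi^T\mid\theta]\preceq\epsilon\,\mathrm{Id}\qquad\text{for all }\theta. \tag{1}$$
The second requirement is condition (b) of Yurochkin et al. (2019). The noise may depend on $\theta$, have dependent coordinates, and have no moments beyond the second.

Fix $\kappa\ge2$. We assume $\alpha\in\mathcal A=[1/\kappa,\kappa]^K$ and
$$B\in\mathcal B_D(\kappa)=\{B:\ \max_k\|\beta_k\|\le\kappa,\ \ \|Bz\|\ge\|z\|/\kappa\text{ for all }z\perp\mathbf 1\}.$$
Estimators may use $K$ and $\kappa$. Unless stated otherwise, positive constants $c,C,C_1,\dots$, and those implicit in $\asymp$, depend only on $K$ and $\kappa$.

**Relation to models with a specified kernel.** For the multinomial kernel, moment methods attain the rate $n^{-1/2}$ (Anandkumar et al., 2012). Do et al. (2025) relax the rank conditions, and Nguyen and Ho (2026) obtain minimax rates with unknown concentration. These results use the conditional independence of words. Uniform simplices have been studied without noise (Anderson et al., 2013; Najafi et al., 2021) and with isotropic Gaussian noise (Saberi et al., 2025). Under (1) alone the vertices are not identifiable, so the noise cannot be removed as it is in those models.

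**Relation to vertex hunting.** Bhattacharyya and Kannan (2020) and Jin et al. (2024) do not require Dirichlet weights. They need latent points at or near every vertex, and their bounds are of first order in the noise standard deviation.

**Boundary estimation.** For the endpoint of a univariate density behaving like $t^{a-1}$, the noiseless rates $n^{-1/a}$, $(n\log n)^{-1/2}$ and $n^{-1/2}$ are classical (Ibragimov and Has'minskii, 1981; Smith, 1985). It is also well known that small centered errors change smooth expectations by the order of their variance (Chesher, 1991). Closest in spirit is Hall and Simar (2002), who reduce the effect of additive noise on a boundary estimate from the order of the standard deviation to that of the variance, and lower with refinements. To our knowledge, the joint minimax rate over (1) is new even for $K=2$.

## 3. Inference of the Dirichlet Simplex Nest

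### 3.1 Geometry near a Facet

The facet opposite $\beta_j$ is $\{\theta_j=0\}$, and the density of $\theta_j$ near zero has order $t^{\alpha_j-1}$. The next definition measures the information about this facet that survives smoothing at scale $h$.

**Definition 1.** Let $T_a$ have density $at^{a-1}$ on $(0,1)$. Put
$$I_a(h)=\mathbb E(T_a+h)^{-2},\qquad H_a(\delta)=\delta^2I_a(\delta+\epsilon/\delta)=\mathbb E\Big(1+\frac{T_a}{\delta}+\frac{\epsilon}{\delta^2}\Big)^{-2}.$$
For real $n\ge2$, the *facet resolution* $r_a(n,\epsilon)$ is the solution of $H_a(r)=1/n$.

The function $H_a$ increases continuously from $0$ to $1$, so the solution exists and is unique. It increases with $a$.

For a fixed facet $j$, let $\theta_{-j}=(\theta_k)_{k\ne j}$ and define
$$\psi_h(t)=(t^2+h^2)^{-1/2},\qquad g_h(\alpha)=\mathbb E_\alpha[\psi_h(\theta_j)\theta_{-j}],\qquad J_h(\alpha)=-\mathbb E_\alpha[\psi_h'(\theta_j)\theta_{-j}\theta_{-j}^T].$$

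**Lemma 1.** Let $\alpha\in\mathcal A$, $a=\alpha_j$, $a'\in[1/\kappa,\kappa]$ and $0<h\le2$.

(i) $\lambda^{-2}I_a(h)\le I_a(\lambda h)\le I_a(h)$ for $\lambda\ge1$. Also $I_a(h)\ge ch^{a-2}$ and $I_a(h)\ge(1+h)^{-2}$.

(ii) $\mathbb E_\alpha(\theta_j+h)^{-2}\le CI_a(h)$ and $J_h(\alpha)\succeq cI_a(h)\,\mathrm{Id}$.

(iii) $|\sqrt{I_a(h)}-\sqrt{I_{a'}(h)}|\le C|a-a'|/h$.

(iv) There is a constant $\gamma>0$ such that $H_a(\lambda\delta)\ge\lambda^\gamma H_a(\delta)$ whenever $\epsilon\le\delta\le\lambda\delta\le1$. Also $r_a(n,\epsilon)\ge cn^{-\kappa}$.

*Proof.* The bound $I_a(h)\ge ch^{a-2}$ follows by restricting to $T_a\le h/2$. The rest of (i) is immediate. We next show that
$$\int_{h/8}^{1/2}\frac{at^{a-1}}{(t+h)^2}\,dt\ge cI_a(h). \tag{2}$$
The integral over $[0,h/8]$ is at most $h^{-2}(h/8)^a$, and that over $[h/8,h/4]$ is at least $(5h/4)^{-2}(2^a-1)(h/8)^a$. The integral over $[1/2,1]$ is at most $4$, and that over $[1/4,1/2]$ is at least $c$. This proves (2).

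On $(0,1/2]$ the densities of $\theta_j$ and $T_a$ are comparable. Together with $I_a(h)\ge1/9$, this gives the first claim of (ii). Write $\theta_{-j}=(1-\theta_j)\omega$, where $\omega\sim\mathrm{Dir}(\alpha_{-j})$ is independent of $\theta_j$. With $\bar a=\sum_{k\ne j}\alpha_k$,
$$\mathbb E\,\omega\omega^T=\frac{\mathrm{diag}(\alpha_{-j})+\alpha_{-j}\alpha_{-j}^T}{\bar a(\bar a+1)}\succeq c\,\mathrm{Id}.$$
For $t\ge0$ we have $-\psi_h'(t)\ge t(t+h)^{-3}$, and $t/(t+h)\ge1/9$ when $t\ge h/8$. Thus (2) gives the second claim.

By Cauchy–Schwarz,
$$|\partial_aI_a(h)|=\big|\mathbb E[(1/a+\log T_a)(T_a+h)^{-2}]\big|\le C\sqrt{I_a(h)}/h,$$
which proves (iii).

For (iv), take $h=\delta+\epsilon/\delta\le2$. Differentiation and (2) give
$$\delta H_a'(\delta)\ge2\delta^2\,\mathbb E[T_a(T_a+h)^{-3}]\ge\gamma H_a(\delta),$$
and we integrate this inequality. Finally, $H_a(\delta)\le\mathbb E(1+T_{1/\kappa}/\delta)^{-2}\le C\delta^{1/\kappa}$ for every $\delta>0$. ∎

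For fixed $a$ and $h\le2$, the order of $I_a(h)$ is $h^{a-2}$, $\log(e+1/h)$ or $1$, according as $a<2$, $a=2$ or $a>2$. For example, if $a<2$ then $1/H_a(\delta)\asymp\delta^{-a}+\epsilon^{2-a}\delta^{a-4}$ on $[\epsilon,1]$. Solving for $\delta$ gives, with constants that may also depend on $a$,
$$\epsilon+r_a(n,\epsilon)\asymp\epsilon+\begin{cases} n^{-1/a}+(\epsilon^{2-a}/n)^{1/(4-a)}, & a<2,\\[2pt] \big[n\log\big(e+\min\{n,\,1/(n\epsilon^2)\}\big)\big]^{-1/2}, & a=2,\\[2pt] n^{-1/2}, & a>2.\end{cases} \tag{3}$$

### 3.2 The Facet Newton Algorithm

The algorithm maps the data to $\mathbb R^d$, computes a pilot estimate, refines each facet, and maps the result back. The refinement uses Newton steps whose permitted length is halved at each stage. Once the data stop being informative, the remaining steps are too short to do harm, so no data-dependent stopping rule is needed.

Let $\kappa'\ge\kappa$ and $A\ge2$ be large constants, fixed in Appendix A.1. Let $\chi:\mathbb R^d\to[0,1]$ be smooth, compactly supported and equal to $1$ on the centered ball of radius $\kappa'$. Write $y^+=(1,y^T)^T$. Let $\Pi_\delta$ be the projection onto the centered ball of radius $\delta$, and $\sigma_d$ the $d$-th largest singular value.

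Split the sample into four parts of size $N=\lfloor n/4\rfloor$, and let $\mathbb P_N$ denote averaging over the fourth. Set
$$M=\lceil\kappa\log_2n\rceil,\qquad\delta_m=2^{-m-1}/A,\qquad h_m=\min\{1,\,A(\delta_m+\epsilon/\delta_m)\}. \tag{4}$$

**Algorithm 1 (Facet Newton).**

1. Group the first part into blocks of $K$ points. Let $X_i\in\mathbb R^{D\times d}$ contain the differences between the first $d$ points of block $i$ and its last point. Let $\hat Q$ maximize the average $\Phi(Q)$ of $\sigma_d(Q^{1/2}X_i)$ over $Q\succeq0$, $\operatorname{tr}Q\le1$.
2. Let $U$ contain the top $d$ principal directions of the points $\hat Q^{1/2}x_i$ from the second part. Put $W=U^T\hat Q^{1/2}$ and $y_i=Wx_i$.
3. From the $y_i$ of the third part, compute the pilot $(\tilde b,\tilde\alpha)$ of Section 3.3. Let $\tilde\ell_1,\dots,\tilde\ell_K$ be the barycentric coordinate functions of $\tilde b$.
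4. For each $j$, define for $v\in\mathbb R^d$
$$t_{j,v}=\tilde\ell_j+v^T\tilde\ell_{-j},\qquad\hat g_h(v)=\mathbb P_N\big[\chi(y)\,\psi_h(t_{j,v}(y))\,\tilde\ell_{-j}(y)\big].$$
Starting from $v_0=0$, compute for $m=0,\dots,M-1$
$$v_{m+1}=v_m+\Pi_{\delta_m}\big[J_{h_m}(\tilde\alpha)^{-1}\big(\hat g_{h_m}(v_m)-g_{h_m}(\tilde\alpha)\big)\big].$$
Put $\hat t_j=t_{j,v_M}$.
5. Let $\hat b_k$ solve the $d$ affine equations $\hat t_j(y)=0$, $j\ne k$.
6. Put $\hat\Sigma=\mathbb P_N[\chi(y)y^+y^{+T}]$ and $\hat\Lambda=\mathbb P_N[\chi(y)xy^{+T}]\hat\Sigma^{-1}$. Return $\hat\beta_k=\Pi_\kappa(\hat\Lambda\hat b_k^+)$.

If an operation is undefined, return a fixed point of the parameter space. Line 1 is a convex optimization problem, because $\sigma_d(Q^{1/2}X)=\min_{\|z\|=1}(z^TX^TQXz)^{1/2}$ is concave in $Q$. It protects the principal components against heavy-tailed noise when $D$ is large.

### 3.3 Estimating the Dirichlet Parameters

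For $b=(b_1,\dots,b_K)\in\mathcal B_d(\kappa')$, let $\mathcal M(b,\alpha)$ list the moments of degree at most four of $\nu=b\theta$. Let $\hat{\mathcal M}$ list the averages, over the third part, of the corresponding monomials in $y$ multiplied by $\chi(y)$. The pilot is
$$(\tilde b,\tilde\alpha)\in\operatorname*{argmin}_{\mathcal B_d(\kappa')\times\mathcal A}\|\mathcal M(b,\alpha)-\hat{\mathcal M}\|.$$

The next lemma recovers the total concentration from the skewness and kurtosis of Mardia (1970). The rest of its proof is the simultaneous diagonalization argument familiar from spectral methods (Leurgans et al., 1993; Anandkumar et al., 2012).

**Lemma 2.** On $\mathcal B_d(\kappa')\times\mathcal A$, with $\pi$ ranging over relabelings,
$$\min_\pi\|(b,\alpha)-\pi(b',\alpha')\|\le C\|\mathcal M(b,\alpha)-\mathcal M(b',\alpha')\|.$$

*Proof.* Put $s=\sum_k\alpha_k$ and $p_k=\alpha_k/s$. Let $Z$ equal $b_k-\mathbb E\nu$ with probability $p_k$, and write $m_l=\mathbb E(u^TZ)^l$. By the Dirichlet moment formula (e.g., Do et al., 2025, Lemma 1), the central moments of $u^T\nu$ of orders two, three and four are
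$$\frac{m_2}{s+1},\qquad\frac{2m_3}{(s+1)(s+2)},\qquad\frac{6m_4+3sm_2^2}{(s+1)(s+2)(s+3)}. \tag{5}$$

Let $\nu^w$ and $Z^w$ be the centered and whitened versions of $\nu$ and $Z$, and let $z_k$ be the atoms of $Z^w$. The square matrix with columns $\sqrt{p_k}z_k^+$ is orthogonal, so $z_k^Tz_l=1\{k=l\}/p_k-1$. Hence
$$S:=\|\mathbb E(Z^w)^{\otimes3}\|_F^2=\sum_kp_k^{-1}-3K+2,\qquad\mathbb E\|Z^w\|^4=S+d.$$
By (5), $q_3:=\|\mathbb E(\nu^w)^{\otimes3}\|_F^2=4(s+1)S/(s+2)^2$. Averaging the fourth-order identity over a standard Gaussian $u$, in whitened coordinates, gives
$$\mathbb E\|\nu^w\|^4=\frac32\,q_3\,\frac{s+2}{s+3}+d\,\frac{s+1}{s+2}\cdot\frac{6+(d+2)s}{s+3}.$$
For fixed $q_3\ge0$, the right side has a positive derivative in $s$. So $\mathcal M$ determines $s$, and by the implicit function theorem it does so smoothly near each parameter value.

Given $s$, (5) determines the matrices $E=\sum_kp_kb_k^+b_k^{+T}$ and $E_u=\sum_kp_k(u^Tb_k)b_k^+b_k^{+T}$. The matrix $E_uE^{-1}$ has eigenvectors $b_k^+$, and its eigenvalues $u^Tb_k$ are simple for a suitable $u$. This determines $b$ up to labeling. Then $p$ is the vector of barycentric coordinates of $\mathbb E\nu$.

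Thus $\mathcal M$ is injective up to labeling and has a smooth local left inverse at every point. If the asserted inequality failed, compactness would give pairs of parameters, with unbounded ratio of the two sides, converging after relabeling to a common limit. This contradicts the Lipschitz property of the local inverse. ∎

## 4. Minimax Estimation Error Bounds

A vertex is the intersection of the facets that contain it, and the hardest of these facets sets its rate. Define
$$a_k=\max_{j\ne k}\alpha_j,\qquad R_k=\min\Big\{1,\ \epsilon+\sqrt{D\epsilon/n}+r_{a_k}(n,\epsilon)\Big\}.$$
Throughout, $n\ge2$, $D\ge K-1$ and $\epsilon\in[0,1]$ are arbitrary.

**Theorem 1.** For all $B\in\mathcal B_D(\kappa)$, $\alpha\in\mathcal A$ and $F\in\mathcal F_\epsilon$, there is a random relabeling of the output of Algorithm 1 such that
$$\mathbb E\|\hat\beta_k-\beta_k\|\le CR_k\quad(1\le k\le K),\qquad\mathbb E\|\tilde\alpha-\alpha\|\le C\big(\epsilon+\sqrt{D\epsilon/n}+n^{-1/2}\big).$$
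If lines 4 and 5 are replaced by $\hat b=\tilde b$, the algorithm does not use $\epsilon$, and the vertex errors obey the second bound.

For fixed $D$, the last assertion already improves the bound of Yurochkin et al. (2019) to $O(\epsilon+n^{-1/2})$. The estimate of $\alpha$ needs neither the monotonicity hypothesis nor the noise correction assumed in their Theorem 3. The proof is in Appendix A.1.

For the lower bound, let $B^0$ be a regular simplex centered at the origin with edge length $\sqrt2$. Let $\mathcal N=\{B:\|B-B^0\|_F\le1/4\}$. Then $\mathcal N\subset\mathcal B_D(\kappa)$, and vertex labels are unambiguous on $\mathcal N$.

**Theorem 2.** For every $\alpha\in\mathcal A$, every $k$ and every estimator $\hat\beta_k$, even one that knows $\alpha$ and $\epsilon$,
$$\sup_{B\in\mathcal N,\ F\in\mathcal F_\epsilon}\mathbb E\|\hat\beta_k-\beta_k\|\ge cR_k.$$
Consequently, with $a=\max_j\alpha_j$,
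$$\inf_{\hat B}\ \sup_{B\in\mathcal B_D(\kappa),\ F\in\mathcal F_\epsilon}\mathbb E\min_\pi\max_k\|\hat\beta_{\pi(k)}-\beta_k\|\ \asymp\ \min\Big\{1,\ \epsilon+\sqrt{D\epsilon/n}+r_a(n,\epsilon)\Big\}. \tag{6}$$

The constants in (6) are uniform in $\alpha$, including across the transition at $a=2$, and (3) makes the rate explicit. The proof, in Appendix A.2, uses only compactly supported and Gaussian kernels.

The noise level enters Algorithm 1 only through the bandwidths. To remove it, put $L=C_0\log n$ for a large constant $C_0$, and for facet $j$ use
$$h_m=\max\{h\in[\delta_m,1]:\ n\delta_m^2I_{\tilde\alpha_j}(h)\ge L\}, \tag{7}$$
with $h_m=1$ if the set is empty.

**Theorem 3.** (a) For $n\ge2L$ and the bandwidths (7), Theorem 1 holds for every $\epsilon\in[0,1]$ with $r_{a_k}(n/L,\epsilon)$ in place of $r_{a_k}(n,\epsilon)$.

(b) Fix $\alpha$ with $a=a_k<2$, and let $\epsilon=n^{-s}$ with $1/2<s<2/a$. Suppose that a sequence of estimators of $\beta_k$ has maximal risk at most $n^{-1/a+o(1)}$ over $\mathcal N\times\mathcal F_0$. Then, for large $n$, its maximal risk over $\mathcal N\times\mathcal F_\epsilon$ is at least
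$$c\,(\epsilon^{2-a}\log n/n)^{1/(4-a)},$$
where $c$ may also depend on $a$ and $s$.

So in the middle regime the logarithm in (a) is necessary. This parallels the cost of adaptation in pointwise function estimation (Lepski, 1990; Brown and Low, 1996), and our proof of (b) follows their testing argument. See Appendix A.3.

## 5. Summary and Discussion

Under a bound on the conditional covariance alone, three quantities determine the error in a DSN. Lack of identifiability contributes $\epsilon$, locating the affine hull contributes $\sqrt{D\epsilon/n}$, and resolving the facets contributes $r_a(n,\epsilon)$. Not knowing the Dirichlet parameters costs only a constant factor.

We have not optimized the dependence on $K$ or $\kappa$, and the tuning constants were chosen for the proofs and have not been tested numerically. The results do not determine the exact rate of VLAD itself. Smaller classes of kernels can permit smaller errors, as the multinomial and Gaussian cases show.

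## A. Proofs of Theorems

We use the inequalities of Hoeffding and Bernstein, symmetrization and contraction in their standard forms (Boucheron et al., 2013).

### A.1 Proof of Theorem 1

All errors are bounded, so we may assume that $n$ exceeds a large constant and $\epsilon$ is below a small one. Step 1 analyzes the dimension reduction and the pilot. Step 2 controls averages near a facet, and Step 3 shows that a Newton step halves the error. Step 4 combines the stages, and Step 5 returns to $\mathbb R^D$.

**Step 1: Reduction and pilot.** Let $V\in\mathbb R^{D\times d}$ have orthonormal columns spanning $B\mathbf 1^\perp$. We claim that $\sigma_d(WV)\ge c$ outside an event of probability at most
$$C\big(\epsilon+\sqrt{D\epsilon/n}+e^{-cn}\big). \tag{8}$$

Over the first part of the sample, put $\Omega=\sup_{\|u\|\le1}N^{-1}\sum_i|u^T\xi_i|$. We have $\mathbb E|u^T\xi|\le\sqrt\epsilon$. Symmetrization and contraction, with independent random signs $s_i$, give
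$$\mathbb E(\Omega-\sqrt\epsilon)_+\le4\,\mathbb E\Big\|N^{-1}\sum_is_i\xi_i\Big\|\le4\sqrt{D\epsilon/N}. \tag{9}$$
For any feasible $Q$ and a standard Gaussian vector $z$,
$$N^{-1}\sum_i\|Q^{1/2}\xi_i\|=\sqrt{\pi/2}\ \mathbb E_z\,N^{-1}\sum_i|z^TQ^{1/2}\xi_i|\le\sqrt{\pi/2}\ \Omega.$$

The noiseless part of $X_i$ has the form $VP_i$, with $P_i\in\mathbb R^{d\times d}$ and $\|P_i\|\le C$. Moreover, $\sigma_d(P_i)\ge\sigma_d(\Theta_i)/\kappa$, where $\Theta_i$ is the corresponding matrix of differences of weights. The mean of $\sigma_d(\Theta_i)$ is positive and continuous on the compact set $\mathcal A$. By Hoeffding's inequality, the average of the $\sigma_d(P_i)$ is at least $c$ with probability at least $1-Ce^{-cn}$. On that event, for all feasible $Q$,
$$c\,\sigma_d(Q^{1/2}V)-C\Omega\le\Phi(Q)\le C\sigma_d(Q^{1/2}V)+C\Omega.$$
Comparison with $Q=VV^T/d$ shows that $\sigma_d(\hat Q^{1/2}V)\ge c$ whenever $\Omega$ is below a small constant. By (9) and Markov's inequality, the failure probability is within (8).

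Condition on such a $\hat Q$. Multiply the centered $D\times N$ data matrix of the second part by $N^{-1/2}\hat Q^{1/2}$, and write the result as signal plus noise, $Y_0+Y_1$. The columns of $Y_0$ lie in $\mathcal V=\operatorname{range}(\hat Q^{1/2}V)$, and $\|Y_0\|\le C$. Hoeffding's inequality for the empirical covariance of the weights gives $\sigma_d(Y_0)\ge c_0$ with probability at least $1-Ce^{-cn}$. Since $\mathbb E\|Y_1\|_F^2\le\epsilon\operatorname{tr}\hat Q\le\epsilon$, we have $\|Y_1\|\le c_0/4$ with probability at least $1-C\epsilon$.

On these events, every unit vector $u\in\operatorname{range}(U)$ satisfies $\|u^TY_0\|\ge c_0/2$, so its projection on $\mathcal V$ has norm at least $c$. The two subspaces have the same dimension, hence $\|U^Tw\|\ge c\|w\|$ for $w\in\mathcal V$. This proves the claim.

Since $\|W\|\le1$, we can fix $\kappa'$ so that $b=WB\in\mathcal B_d(\kappa')$ on this event. From now on we condition on such a $W$. The remaining observations satisfy $y=\nu+\zeta$, where $\nu=b\theta$ and $\zeta=W\xi$ obeys (1) in $\mathbb R^d$.

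The truncated monomials are bounded and have bounded second derivatives, and $\chi(\nu)=1$. Taylor's formula and (1) give $\|\mathbb E\hat{\mathcal M}-\mathcal M(b,\alpha)\|\le C\epsilon$. Relabel the pilot to minimize $\rho=\|(\tilde b,\tilde\alpha)-(b,\alpha)\|$. Lemma 2 and the definition of the pilot give $\rho\le C\|\hat{\mathcal M}-\mathcal M(b,\alpha)\|$. By Hoeffding's inequality, for some $C_1\ge1$,
$$\mathbb P(\rho>C_1\epsilon+u)\le Ce^{-cnu^2}\qquad(u>0). \tag{10}$$

**Step 2: Averages near a facet.** Condition also on the pilot. Fix $j$, and put $a=\alpha_j$ and $I=I_a(h)$. Call $(\delta,h)$ *admissible* if
$$A(\delta+\epsilon/\delta)\le h\le1,\qquad\rho\le\delta\sqrt I/A. \tag{11}$$
In Steps 2 and 3 we assume (11), and constants do not depend on $A$. Note that $h^2\ge\epsilon$. Since $I\le h^{-2}$, we also have $\rho\le A^{-2}$.

Let $\ell$ be the barycentric coordinate map of $b$. Then $\tilde\ell=G\ell$, where $G_{kl}=\tilde\ell_k(b_l)$ and $\|G-\mathrm{Id}\|\le C\rho$. For large $A$, dividing the $j$-th row of $G^{-1}$ by its diagonal entry gives $v_*\in\mathbb R^d$ and $\lambda\in[1/2,2]$ with
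$$t_*:=t_{j,v_*}=\lambda\ell_j,\qquad\|v_*\|+|\lambda-1|\le C\rho. \tag{12}$$

Consider the finitely many functions $f(y)=\phi(t_*(y))w(y)$ with
$$\phi\in\{\psi_h,\ h\psi_h',\ h\psi_h^2\},\qquad w\in\{\chi,\ \chi\tilde\ell_k,\ \chi\tilde\ell_k\tilde\ell_l\}.$$
Put $f^\circ(\theta)=\phi(\theta_j)w^\circ(\theta)$, where $w^\circ$ is $1$, $\theta_k$ or $\theta_k\theta_l$, respectively. We show that, with probability at least $1-C\exp(-cn\delta^2I/A^2)$, all these functions satisfy
$$|\mathbb P_Nf-\mathbb E_{\tilde\alpha}f^\circ|\le C\delta I/A. \tag{13}$$

*Step 2.1: The noise.* We have $|\phi^{(i)}(t)|\le C(|t|+h)^{-1-i}$ for $i=0,1,2$. The function $w$ and its first two derivatives are bounded by $C$. In particular, $|f|\le C/h$. Put $\tau=\theta_j+h\in[h,2]$.

If $\|\zeta\|\le c\tau$ for a small $c$, then $|t_*|+h\ge\tau/4$ on the segment from $\nu$ to $y$. So $\|\nabla^if\|\le C\tau^{-1-i}$ on that segment, for $i\le2$. If $\|\zeta\|>c\tau$, we use instead $|f|\le C/h$ and $\|\nabla f(\nu)\|\le C\tau^{-2}$. In both cases,
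$$|f(y)-f(\nu)-\nabla f(\nu)^T\zeta|\le\frac{C\|\zeta\|^2}{h\tau^2},\qquad f(y)^2\le\frac C{\tau^2}+\frac{C\|\zeta\|^2}{h^2\tau^2}.$$
By (1) and Lemma 1(ii),
$$|\mathbb Ef(y)-\mathbb Ef(\nu)|\le C\epsilon I/h\le C\delta I/A,\qquad\mathbb Ef(y)^2\le CI.$$

*Step 2.2: Sampling.* The variance of $f(y)$ is at most $CI$, and $|f|\le C/h\le C/\delta$. Bernstein's inequality gives $|\mathbb P_Nf-\mathbb Ef(y)|\le\delta I/A$ with the stated probability.

*Step 2.3: The pilot.* By (12) and $\tilde\ell(\nu)=G\theta$, we have $|f(\nu)-f^\circ(\theta)|\le C\rho/\tau$. The expectation of this bound is at most $C\rho\sqrt I$.

For $\alpha'$ on the segment from $\alpha$ to $\tilde\alpha$, Lemma 1(iii) gives
$$\big|\sqrt{I_{\alpha_j'}(h)}-\sqrt I\big|\le C\rho/h\le C\sqrt I/A^2.$$
So $I_{\alpha_j'}(h)\asymp I$ for large $A$. The Dirichlet score has bounded second moment on $\mathcal A$. Cauchy–Schwarz and Lemma 1(ii) therefore give $\|\nabla_{\alpha'}\mathbb E_{\alpha'}f^\circ\|\le C\sqrt I$ along the segment. Hence
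$$|\mathbb Ef(\nu)-\mathbb E_{\tilde\alpha}f^\circ|\le C\rho\sqrt I\le C\delta I/A.$$
This proves (13). By Lemma 1(ii), we also have $J:=J_h(\tilde\alpha)\succeq cI\,\mathrm{Id}$.

**Step 3: One Newton step.** On the event (13),
$$\|\hat g_h(v_*)-g_h(\tilde\alpha)\|\le\frac{C\delta I}A,\qquad\|\nabla\hat g_h(v_*)+J\|\le\frac{CI}A,\qquad\mathbb P_N[\chi\psi_h^2(t_*)]\le CI.$$
Let $\|v-v_*\|\le\delta$. On the support of $\chi$ we have $|t_{j,v}-t_*|\le C\delta\le h/2$ for large $A$. Hence $|\psi_h''(t_{j,v})|\le C\psi_h^2(t_*)/h$ there, and $\|\nabla^2\hat g_h(v)\|\le CI/h$. Taylor's formula yields
$$\big\|J^{-1}\big(\hat g_h(v)-g_h(\tilde\alpha)\big)-(v_*-v)\big\|\le C\delta/A+C\delta^2/h\le\delta/2$$
for large $A$.

The projection $\Pi_\delta$ is nonexpansive and fixes $v_*-v$. The updated point is therefore within $\delta/2$ of $v_*$. This holds simultaneously for all $v$ with $\|v-v_*\|\le\delta$, so the same data can be used at every stage.

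**Step 4: All stages.** For every facet, $\|v_M\|\le\sum_m\delta_m\le1/A$. So the linear part of $(\hat t_j)_{j\ne k}$ is within $C/A$ of that of $\tilde\ell_{-k}$. For large $A$ it has a bounded inverse, and
$$\|\hat b_k-b_k\|\le C\max_{j\ne k}|\hat t_j(b_k)|\le C. \tag{14}$$
Fix $A$ large enough for all the preceding requirements, and so that (12) and $\rho\le A^{-2}$ imply $\|v_*\|\le\delta_0$. We also require $A$ to exceed the constant in Lemma 1(iii). Constants may now depend on $A$.

Call stage $m$ *good* for facet $j$ if $(\delta_m,h_m)$ is admissible and (13) holds. Let $m_j$ be the first stage that is not good, with $m_j=M$ if all are good. Put $\Delta_j=\delta_{m_j}$.

If $m_j\ge1$, then Step 3 and induction give $\|v_{m_j}-v_*\|\le\Delta_j$. The later steps have total length at most $2\Delta_j$. Since $t_*(b_k)=0$ for $k\ne j$, we obtain $|\hat t_j(b_k)|\le C\Delta_j$. This also holds when $m_j=0$, because $\delta_0$ is a constant. By (14),
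$$\|\hat b_k-b_k\|\le C\max_{j\ne k}\Delta_j. \tag{15}$$

Let $A_1=4AC_1$ and suppose $\delta_m\ge A_1\epsilon$. Then $h_m=A(\delta_m+\epsilon/\delta_m)\le1$. Since $I_a(h_m)\ge1/4$,
$$C_1\epsilon\le\delta_m\sqrt{I_a(h_m)}/(2A).$$
Also $\delta_m^2I_a(h_m)\ge A^{-2}H_a(\delta_m)$ by Lemma 1(i). Apply (10) with $u=\delta_m\sqrt{I_a(h_m)}/(2A)$, and then Step 2. Averaging over the pilot gives
$$\mathbb P(\text{stage }m\text{ is not good})\le C\exp(-cnH_a(\delta_m)).$$

Put $\bar r=A_1\epsilon+r_a(n,\epsilon)+\delta_M$. If $\delta_m>\bar r$, Lemma 1(iv) gives $nH_a(\delta_m)\ge(\delta_m/\bar r)^\gamma$. Since the $\delta_m$ form a geometric sequence,
$$\mathbb E\Delta_j\le\bar r+C\sum_{m:\ \delta_m>\bar r}\delta_m\,e^{-c(\delta_m/\bar r)^\gamma}\le C\bar r.$$
Moreover, $\delta_M\le n^{-\kappa}\le Cr_a(n,\epsilon)$. By (15) and the monotonicity of $r_a$ in $a$,
$$\mathbb E\|\hat b_k-b_k\|\le C\big(\epsilon+r_{a_k}(n,\epsilon)\big). \tag{16}$$

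**Step 5: Return to $\mathbb R^D$.** Define $\Lambda$ by $\Lambda y^+=\beta_1+V(WV)^{-1}(y-b_1)$. Then $\|\Lambda\|\le C$ and $\Lambda b_k^+=\beta_k$. The residual
$$e=x-\Lambda y^+=\big(\mathrm{Id}-V(WV)^{-1}W\big)\xi$$
satisfies (1) with $C\epsilon$ in place of $\epsilon$. With the bounded Lipschitz function $z(y)=\chi(y)y^+$,
$$\hat\Lambda-\Lambda=\mathbb P_N[e\,z(y)^T]\,\hat\Sigma^{-1}.$$

Since $\mathbb E\nu^+\nu^{+T}\succeq c\,\mathrm{Id}$ and $\epsilon$ is small, Taylor's formula and Hoeffding's inequality give $\|\hat\Sigma^{-1}\|\le C$ with probability at least $1-Ce^{-cn}$. For a unit vector $u$ and a coordinate $l$,
$$|\mathbb E[u^Te\,z_l(y)]|=|\mathbb E[u^Te\,(z_l(y)-z_l(\nu))]|\le C\big(\mathbb E(u^Te)^2\,\mathbb E\|\zeta\|^2\big)^{1/2}\le C\epsilon.$$
Also $\mathbb E\|e\,z_l(y)\|^2\le CD\epsilon$. Therefore
$$\mathbb E\|\mathbb P_N[e\,z(y)^T]\|\le C\big(\epsilon+\sqrt{D\epsilon/n}\big).$$

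By (14), $\|\hat b_k\|\le C$, and so
$$\|\hat\beta_k-\beta_k\|\le C\|\hat\Lambda-\Lambda\|+C\|\hat b_k-b_k\|.$$
The excluded events contribute at most a constant times (8), and $e^{-cn}\le Cr_{a_k}(n,\epsilon)$ by Lemma 1(iv). With (16), this proves the first bound. Integrating (10) gives $\mathbb E\rho\le C(\epsilon+n^{-1/2})$, which proves the other two assertions in the same way. ∎

### A.2 Proof of Theorem 2

Write $d_H^2(p,q)=\int(\sqrt p-\sqrt q)^2$ for nonnegative integrable functions $p,q$. This quantity is invariant under a common change of variables, and it is subadditive:
$$d_H^2(p_0+p_1,q_0+q_1)\le d_H^2(p_0,q_0)+d_H^2(p_1,q_1).$$
We use Le Cam's two-point bound (Tsybakov, 2009, Chapter 2). If two models have target vertices at distance $\Delta$ and observation laws $P,P'$, then every estimator has risk at least $\frac\Delta2(1-\sqrt n\,d_H(P,P'))$ under one of them.

Steps 1 and 2 give the terms $\epsilon$ and $\sqrt{D\epsilon/n}$. Steps 3 and 4 treat the facet term, and Step 5 combines the bounds.

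**Step 1: The term $\epsilon$.** Let $\eta=\epsilon/(8K)$, $\bar\mu=B^0\mathbb E\theta$ and $\beta_l=(1-\eta)\beta_l^0+\eta\bar\mu$. Then $B\in\mathcal N$. Given $\mu=B\theta$, which determines $\theta$, output $B^0\theta$ with probability $1-\eta$. Otherwise output $B^0\theta'$ for an independent copy $\theta'$.

This kernel has mean $\mu$ and covariance at most $2\eta\,\mathrm{Id}$. Its observation law is exactly that of the noiseless model with simplex $B^0$. Since $\|\beta_k-\beta_k^0\|\ge c\epsilon$, the risk is at least $c\epsilon$.

**Step 2: The dimension term.** Assume $\epsilon>0$ and take noise $N(0,\epsilon\,\mathrm{Id})$. Move only vertex $k$, setting
$$\beta_k=\beta_k^0+\tau\sigma/\sqrt D,\qquad\sigma\in\{-1,1\}^D,\qquad\tau=\tfrac14\min\{1,\sqrt{D\epsilon/n}\}.$$
Even if the weights are revealed, changing one sign changes the sample law by Kullback–Leibler divergence at most $2n\tau^2/(D\epsilon)\le1/8$. The total variation distance is then at most $1/4$. Summing the two-point bound over coordinates (Assouad's lemma) shows that the maximal $\ell_1$ risk is at least $c\tau\sqrt D$. So the maximal Euclidean risk is at least $c\tau$.

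**Step 3: A kernel that disguises a facet.** Choose $j\ne k$ with $\alpha_j=a_k=:a$. Let $\delta>0$ satisfy $\epsilon\le\delta\le c_1$, for a small constant $c_1\le1/2$. Define $B'\in\mathcal N$ by
$$\beta_l'=\beta_j^0+(1+\delta)(\beta_l^0-\beta_j^0).$$
Then $\|\beta_k'-\beta_k^0\|=\sqrt2\,\delta$.

Put $T=\theta_j$ and $w=\sum_{l\ne j}\omega_l(\beta_l^0-\beta_j^0)$, with $\omega$ as in Lemma 1. Then $w$ is independent of $T$, $\|w\|^2\le2$, and
$$B^0\theta=\beta_j^0+(1-T)w,\qquad B'\theta=\beta_j^0+(1-S'(T))w,\qquad S'(t):=(1+\delta)t-\delta.$$
Let $P'$ be the noiseless law under $B'$. Under $B^0$ we will observe $\beta_j^0+(1-X)w$, where $X$ is generated from $T$ alone. Call its law $P$. This kernel belongs to $\mathcal F_\epsilon$ provided that $\mathbb E[X\mid T]=T$ and $\mathrm{Var}(X\mid T)\le\epsilon/2$.

Let $f(t)\propto t^{a-1}(1-t)^{\bar a-1}$ be the density of $T$. Fix a smooth $\varphi:[0,\infty)\to[0,\pi/2]$ that equals $0$ on $[0,1/2]$ and $\pi/2$ on $[1,\infty)$. For $\delta\le h\le1/2$, split $f=f_0+f_1$ with
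$$f_0(t)=f(t)\cos^2\varphi(t/h),\qquad f_1(t)=f(t)\sin^2\varphi(t/h).$$
Then $\int f_0\le Ch^a$, and the mean $\bar t$ of $f_0/\int f_0$ lies in $[ch,h]$.

We now apply the construction of Step 1 to $f_0$ alone. Given $T=t$, set $X=t$ with probability $\sin^2\varphi(t/h)$. Otherwise, let $T^\circ$ equal $t$ with probability $\bar t/(\bar t+\delta)$ and be a fresh draw from $f_0/\int f_0$ with the remaining probability, and set
$$X=S(T^\circ),\qquad S(t):=(1+\delta/\bar t)t-\delta.$$
On this second branch, $T^\circ$ has mean $\bar t(t+\delta)/(\bar t+\delta)$, so $X$ has mean $t$. Both $t$ and $T^\circ$ lie in $[0,h]$ there. Hence
$$\mathrm{Var}(X\mid T)\le(1+\delta/\bar t)^2\,\frac{\delta}{\bar t+\delta}\,h^2\le C_2\delta h$$
for a constant $C_2\ge1$. Resampling preserves $f_0$, so $X$ has density $f_1+S_\#f_0$, where $\#$ denotes pushforward.

Take $h=\max\{\delta,\epsilon/(2C_2\delta)\}$. Then $h\le1/2$ and $h\asymp\delta+\epsilon/\delta$. If $h>\delta$, use the kernel just constructed. If $h=\delta$, use $X=T$. In both cases the kernel belongs to $\mathcal F_\epsilon$.

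**Step 4: Hellinger distance.** Let $p$ be nonnegative and integrable on $(0,\infty)$, with $\sqrt p$ continuously differentiable. Put $p_\lambda(z)=p(z/\lambda)/\lambda$. Then
$$d_H^2(p,p_\lambda)\le(\log\lambda)^2\int_0^\infty\Big(\tfrac12\sqrt p+z(\sqrt p)'\Big)^2dz. \tag{17}$$
This is the inequality $\|q-q(\cdot-\log\lambda)\|_2\le|\log\lambda|\,\|q'\|_2$ for the function $q(s)=e^{s/2}\sqrt{p(e^s)}$.

In the variable $z=1-t$, the map $S'$ is a dilation by $1+\delta$. For $f_1$ in this variable, direct differentiation bounds the integrand of (17) by $Cf(t)t^{-2}1\{t\ge h/2\}$. By Lemma 1(ii),
$$d_H^2(f_1,S'_\#f_1)\le C\delta^2I_a(h).$$

Next, $(S')^{-1}\circ S$ is the dilation about $t=0$ by $\lambda=(1+\delta/\bar t)/(1+\delta)$, and $0\le\log\lambda\le C\delta/h$. For $f_0$ in the variable $t$, the integrand of (17) is at most $Cf(t)1\{t\le h\}$. Hence
$$d_H^2(S_\#f_0,S'_\#f_0)\le C\delta^2h^{a-2}.$$
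When $h=\delta$ and $X=T$, we use instead $d_H^2(f_0,S'_\#f_0)\le2\int f_0\le C\delta^2h^{a-2}$.

The vector $w$ has the same law in both models and is independent of $X$ and of $S'(T)$. Subadditivity and Lemma 1(i) now give
$$d_H^2(P,P')\le C\delta^2I_a(h)\le C_3H_a(\delta). \tag{18}$$

**Step 5: Conclusion.** Put $\delta=c_2\min\{1,r_a(n,\epsilon)\}$, where $c_2\le c_1$ and $C_3c_2^\gamma\le1/4$. If $\delta<\epsilon$, Step 1 already gives risk at least $c\delta$. Otherwise Lemma 1(iv) gives $H_a(\delta)\le c_2^\gamma/n$, and (18) with Le Cam's bound gives risk at least $c\delta$. The largest of the three lower bounds is at least $cR_k$.

The upper bound in (6) follows from Theorem 1 by summing over $k$. For the lower bound, take an unlabeled estimator $\hat B$. Select its column nearest to $\beta_k^0$, and project it onto the ball of radius $1/4$ about $\beta_k^0$. Let $B\in\mathcal N$. If the matching loss in (6) is below $1/4$, the selected column is the one matched to $\beta_k$. Otherwise the resulting error is at most $1/2$. In both cases that error is at most twice the matching loss, so the first assertion implies (6). ∎

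### A.3 Proof of Theorem 3

**(a)** Only the bound on $\mathbb E\Delta_j$ in Step 4 of Appendix A.1 changes. Put $a=\alpha_j$, $\tilde a=\tilde\alpha_j$ and $u=\sqrt{L/n}$. By (10), outside an event of probability at most $Ce^{-cL}$,
$$\rho\le C_1\epsilon+u/(4A).$$
Assume this inequality. Let $\bar r=C_4(\epsilon+r_a(n/L,\epsilon))$ for a large $C_4\ge A_1$, and consider a stage with $\delta=\delta_m\ge\bar r$. Lemma 1(iv) gives $H_a(\delta)\ge4A^2u^2$.

Write $\Gamma_a(h)=\delta\sqrt{I_a(h)}$ and $h^\circ=A(\delta+\epsilon/\delta)\le1$. Then $\Gamma_a(h^\circ)\ge2u$. For $h\in[h^\circ,1]$, Lemma 1(iii), the choice of $A$ and $I_a(h)\ge1/4$ give
$$|\Gamma_{\tilde a}(h)-\Gamma_a(h)|\le\rho\le\frac{\Gamma_a(h)}{2A}+\frac u{4A}\le\frac{\Gamma_a(h)+u}4. \tag{19}$$

At $h=h^\circ$, (19) yields $\Gamma_{\tilde a}(h^\circ)\ge u$. So the set in (7) is nonempty and $h_m\ge h^\circ$. At $h=h_m$, (19) and $\Gamma_{\tilde a}(h_m)\ge u$ yield $\Gamma_a(h_m)\ge u/2$, and then $\rho\le\Gamma_a(h_m)/A$.

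The stage is therefore admissible, and (13) fails with probability at most $Ce^{-cL}$. Since $\sum_m\delta_m\le1$,
$$\mathbb E\Delta_j\le\bar r+\delta_M+Ce^{-cL}.$$
For large $C_0$, the last two terms are at most $Cn^{-\kappa}\le C\bar r$. The rest of the proof is unchanged.

**(b)** Here constants may depend on $a$ and $s$. Use the laws $P,P'$ of Appendix A.2 with
$$\delta=\eta\,(\epsilon^{2-a}\log n/n)^{1/(4-a)},$$
where $\eta>0$ is a small constant. Because $1/2<s<2/a$, each of $n^{-1/a}/\delta$, $\epsilon/\delta$ and $\delta^2/\epsilon$ tends to zero polynomially in $n$. In particular, $h\to0$ and $\delta/h\to0$.

We first check that $dP/dP'\le C$ for large $n$. Apply $(S')^{-1}$ to $X$ and to $S'(T)$. The second variable then has density $f$, and the first has density
$$\lambda^{-1}f_0(t/\lambda)+(1+\delta)f_1(S'(t)),\qquad1\le\lambda\le2.$$
The first term is supported on $[0,2h]$ and is at most $Cf(t)$. Where the second term is nonzero, $S'(t)\asymp t$ and $1-S'(t)=(1+\delta)(1-t)$, so it too is at most $Cf(t)$.

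The bounded density ratio gives $\mathrm{KL}(P\|P')\le\chi^2(P\|P')\le Cd_H^2(P,P')$. By (18),
$$\mathrm{KL}(P^{\otimes n}\|P'^{\otimes n})\le Cn\delta^{4-a}\epsilon^{a-2}=C\eta^{4-a}\log n.$$

Let $\mathcal E=\{\|\hat\beta_k-\beta_k'\|>\delta/\sqrt2\}$. The hypothesis and Markov's inequality give $P'^{\otimes n}(\mathcal E)\le n^{-c}$ for large $n$, with $c$ independent of $\eta$. By data processing,
$$P^{\otimes n}(\mathcal E)\,c\log n\le\mathrm{KL}(P^{\otimes n}\|P'^{\otimes n})+\log2.$$
Hence $P^{\otimes n}(\mathcal E)\le1/2$ for small $\eta$ and large $n$. Outside $\mathcal E$ we have $\|\hat\beta_k-\beta_k^0\|\ge\delta/\sqrt2$. The risk under $P$ is therefore at least $\delta/(2\sqrt2)$. ∎
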